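# Large Margin Classification with an Unknown Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin methods for hierarchical classification receive a tree over the labels and use it twice: to tie the prototypes of related labels and to price mistakes. We determine how much such knowledge is worth. Suppose that a learner who is given the tree, or any other Euclidean embedding of the $k$ labels, has the Perceptron-type guarantee $\Lambda$. We describe a parameter-free, polynomial-time online algorithm that is given no structure and makes $O(\Lambda+k\sqrt\Lambda)$ mistakes in expectation. We prove that over all embeddings this is optimal up to a constant factor. Earlier bounds give about $k\Lambda$ or $\Lambda+k^2$. For a tree of diameter $\Gamma$, the tree-induced error of the algorithm is $O(\Lambda+\Gamma k\sqrt\Lambda)$, although it never observes this error. The algorithm tolerates noise and yields an optimal batch rate. The same method competes with the best member of any $p$-dimensional convex family of kernels at an additive price of order $\sqrt{p\Lambda}$. Finally, if the structure is promised to be a tree, exponential time reduces the price to $O(k\log k)$. Under the hypergraph planted clique conjecture, polynomial time cannot reduce it to $O(k\Lambda^{1/4-\epsilon})$.

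## 1. Introduction

When a classification task has many labels, the labels are seldom unrelated. Topics are grouped into broader topics, products share attributes, and speech sounds fall into families. A learner who is told these relations can share information among labels and can steer its mistakes toward harmless ones. Dekel, Keshet and Singer (2004) gave this idea a large margin form. Their algorithm, Hieron, receives a tree over the $k$ labels, builds each prototype as a sum of vectors along a path, and charges each mistake by distance in the tree. On separable data its cumulative error is at most $\Lambda$, the squared norm of the solution times the diameter $\Gamma$ of the tree. In their experiments Hieron has lower tree-induced error than a flat classifier. But the flat classifier is only one of the learners that do not know the structure. We ask how far behind the best such learner must fall.

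Learning the structure from data has received much attention, through label trees (Bengio et al., 2010), trace norm penalties (Amit et al., 2007) and output kernels (Dinuzzo et al., 2011). The available worst case guarantees are of two kinds. The multiclass Perceptron (Crammer & Singer, 2003) and its matrix-regularized relatives (Kakade et al., 2012) pay for a squared norm of the matrix of prototypes, which can be of order $k\Lambda$. The batch bound of Srebro and Ben-David (2006) for learned kernels pays for the dimension of the kernel family, and here gives $\Lambda+k^2$ up to logarithms. Closest in form to our result is work on predicting the entries of a matrix, where the instances come from a finite set whose size enters the bound. In that setting Herbster et al. (2016) compete with the best kernel in hindsight, and Hazan et al. (2012) obtain a square-root dependence on the size of the matrix when its entries and trace norm are bounded.

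We show that the right answer is $\Theta(\Lambda+k\sqrt\Lambda)$. In other words, *knowing the label structure is worth $\sqrt\Lambda$ mistakes per label*. When $k$ and $\Lambda$ are comparable, this replaces $\Lambda^2$ by $\Lambda^{3/2}$. The upper bound has no logarithmic factors and does not depend on the dimension of the instances. It holds simultaneously for all trees, all taxonomies with several parents per label, and all other Euclidean embeddings. Once $\Lambda\ge\Gamma^2k^2$, our algorithm matches the tree-induced error bound of Hieron up to a constant, without seeing the tree or the loss. The matching lower bound uses taxonomies with several parents. For trees alone we prove that the value of the structure is mostly computational, but our bounds on that value do not meet.

The algorithm runs one support vector machine for every possible label structure and weights each by its optimal objective value. Its ingredients are known. The optimal value is convex in the kernel (Lanckriet et al., 2004) and grows with every online mistake (Shalev-Shwartz & Singer, 2007). Averaging over a convex body and sampling from the result come from universal portfolios (Cover, 1991; Blum & Kalai, 1999; Kalai & Vempala, 2002). We handle the unknown loss with the factor-two argument of Cover and Hart (1967) and a minimax step in the style of Blackwell (1956). The square root comes from a further observation. A candidate need not be close to the true structure; it only needs to contain an $s$ fraction of it. This holds on a $(1-s)^p$ fraction of a $p$-dimensional body, so the total cost is about $\Lambda/s+ps$.

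Sec. 2 fixes the setting. Sec. 3 derives the online algorithm, proves its guarantee and extends it to families of kernels. Sec. 4 gives the batch version, and Sec. 5 contains the lower bounds.

## 2. Problem Setting

Let $\mathcal X$ be the unit ball of a Euclidean space of arbitrary dimension, and let $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$. We call a function $d$ on $\mathcal Y\times\mathcal Y$ a *Euclidean cost* if $d(u,v)=\|\psi^u-\psi^v\|^2$ for some vectors $\{\psi^v\}$. Scaling and concatenating the vectors shows that Euclidean costs form a convex cone. The zero-one cost, which we denote by $\delta$, is Euclidean. For a distribution $q$ on $\mathcal Y$ we write $d(y,q)=\sum_r q(r)d(y,r)$.

A *model* consists of label vectors $\phi^v\in\mathbb R^{\mathcal J}$, where $\mathcal J$ is a finite set, and vectors $\{\omega^j\}_{j\in\mathcal J}$ in the instance space. Its cost and its prototypes are

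$$\gamma(u,v)=\|\phi^u-\phi^v\|^2,\qquad W^v=\sum_{j\in\mathcal J}\phi^v_j\,\omega^j .$$

We require the label vectors to be scaled so that $\gamma(u,v)\ge1$ for $u\ne v$, and we set $\Gamma=\max_{u,v}\gamma(u,v)$. The hinge loss and the *complexity* of the model are

$$\ell(x,y)=\max_{r\in\mathcal Y}\Big(\sqrt{\gamma(y,r)}-(W^y-W^r)\cdot x\Big),\qquad \Lambda=\max\Big\{1,\ \Gamma\sum_j\|\omega^j\|^2\Big\}. \tag{1}$$

The choice $r=y$ shows that $\ell\ge0$. A set of examples is *$\Lambda$-separable* if some model of complexity at most $\Lambda$ has zero hinge loss on all of them.

For a rooted tree on $\mathcal Y$, let $\mathcal J$ be the set of non-root vertices and let $\phi^v$ indicate the path from the root to $v$. Then $\gamma$ is the tree distance, and zero hinge loss is exactly the margin assumption of Dekel et al. (2004). Their Corollary 1 states that Hieron, given the tree, suffers $\sum_i\gamma(y_i,\hat y_i)\le\Lambda$. The proof applies unchanged to any known $\phi$. More generally, $\phi^v$ may indicate the categories to which $v$ belongs in a taxonomy with several parents per label, or it may be a word embedding of the name of $v$.

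Our learner knows only $k$. On round $i$ it receives $x_i$, predicts $\hat y_i$, possibly at random, and then receives $y_i$. It is never told $\phi$, $\Lambda$ or $\gamma(y_i,\hat y_i)$.

## 3. An Online Algorithm

The algorithm, which we call *universal Hieron*, keeps a weight for every candidate cost. Let $\mathcal E$ be the set of Euclidean costs bounded by 1, and let $\mathcal B=\mathcal E\times[0,1]$. This is a convex body of dimension

$$p=\tbinom k2+1\le k^2/2 .$$

A point $\theta=(e,\tau)\in\mathcal B$ stands for the cost $d_\theta=(e+\tau\delta)/2$, which lies in $\mathcal E$.

We first explain how a single candidate $d\in\mathcal E$ is scored. Let $\{\psi^v\}$ realize $d$. For a list $\alpha=(\alpha_1,\dots,\alpha_i)$ of distributions on $\mathcal Y$, define

$$U(\alpha)=\sum_{j\le i}\sum_r\alpha_j(r)\,(\psi^{y_j}-\psi^r)\,x_j^\top,\qquad F_i(d)=\max_\alpha\Big(\sum_{j\le i}d(y_j,\alpha_j)-\tfrac12\|U(\alpha)\|^2\Big). \tag{2}$$

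Matrix norms are Frobenius norms, and $F_0=0$. This is the dual of the structured support vector machine of Tsochantaridis et al. (2005). Taking each $\alpha_j$ to be concentrated on $y_j$ shows that $F_i(d)\ge0$, and clearly $F_i(d)\le i$. We need three further properties.

First, let $\beta_j\in\mathbb R^k$ be the indicator vector of $y_j$ minus $\alpha_j$. Its entries sum to zero. Viewing $d$ as a matrix and expanding $\|\psi^u-\psi^v\|^2$, we get

$$\|U(\alpha)\|^2=-\tfrac12\sum_{j,l\le i}(x_j\cdot x_l)\,\beta_j^\top d\,\beta_l . \tag{3}$$

Hence $F_i$ does not depend on the choice of $\psi$. It is a maximum of linear functions of $d$, and is therefore *convex in $d$*.

Second, every matrix $V$ satisfies $-\frac12\|U\|^2\le\frac12\|V\|^2-\langle U,V\rangle$. Substituting this in Eq. (2) gives

$$F_i(d)\le\tfrac12\|V\|^2+\sum_{j\le i}\max_r\Big(d(y_j,r)-(\psi^{y_j}-\psi^r)\cdot Vx_j\Big). \tag{4}$$

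Third, the score records the errors of the candidate. Let $\alpha$ attain $F_{i-1}(d)$ and put $U=U(\alpha)$. By strict convexity of the squared norm, all maximizers give the same $U$. The candidate's prediction is

$$z_i(d)=\operatorname*{argmax}_v\ \psi^v\cdot Ux_i ,$$

with ties broken toward the smallest label. Write $z=z_i(d)$ and extend $\alpha$ by the distribution concentrated on $z$. The objective in Eq. (2) changes by

$$d(y_i,z)-(\psi^{y_i}-\psi^z)\cdot Ux_i-\tfrac12d(y_i,z)\|x_i\|^2 .$$

Since $(\psi^{y_i}-\psi^z)\cdot Ux_i\le0$ and $\|x_i\|\le1$, it follows that

$$F_i(d)\ge F_{i-1}(d)+\tfrac12\,d(y_i,z_i(d)). \tag{5}$$

Next we combine the candidates. They disagree about the prediction and also about the cost of being wrong. Nevertheless, for every distribution $P$ on $\mathcal B$ there is a distribution $q$ on $\mathcal Y$ such that

$$\mathbb E_{\theta\sim P}\big[d_\theta(y,q)-2d_\theta(y,z_i(d_\theta))\big]\le0\qquad\text{for all }y\in\mathcal Y. \tag{6}$$

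By the minimax theorem, it suffices to achieve this on average over $y\sim\nu$, for a given distribution $\nu$. Take $q=\nu$. For independent $y,r\sim\nu$ and any label $z$,

$$\mathbb E\|\psi^y-\psi^r\|^2=2\,\mathbb E\|\psi^y-\mathbb E\psi^y\|^2\le2\,\mathbb E\|\psi^y-\psi^z\|^2 .$$

So the averaged inequality holds for each $\theta$ separately, which proves Eq. (6).

Finally, let $q_j$ be the distribution from which the algorithm predicts on round $j$. The weight of a candidate after $i$ rounds is

$$w_i(\theta)=\exp\Big(\tfrac16\sum_{j\le i}d_\theta(y_j,q_j)-F_i(d_\theta)\Big). \tag{7}$$

A candidate is heavy if it fits the data well and, by its own cost, the algorithm has done badly. Since $F_i$ is convex, $w_i$ is log-concave. Let $P_i$ be the distribution on $\mathcal B$ with density proportional to $w_{i-1}$.

> **Algorithm 1** Universal Hieron
>
> For $i=1,2,\dots$
> - Receive $x_i$.
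> - Draw $9k^2i^4$ independent points $\theta$ from a distribution within total variation distance $1/(6i^2)$ of $P_i$. Compute $z_i(d_\theta)$ for each.
> - By linear programming, find $q_i$ satisfying Eq. (6) for the empirical distribution of these points.
> - Predict $\hat y_i\sim q_i$ and receive $y_i$.

**Theorem 1.** *Run Algorithm 1 on any sequence $(x_1,y_1),\dots,(x_m,y_m)$. Consider any model, with cost $\gamma$, largest cost $\Gamma$, complexity $\Lambda$ and cumulative hinge loss $L=\sum_i\ell(x_i,y_i)$. Then*

$$\mathbb E\sum_{i=1}^m\delta(y_i,\hat y_i)\le48\big(L+2\Lambda+3k\sqrt\Lambda\big), \tag{8}$$

$$\mathbb E\sum_{i=1}^m\gamma(y_i,\hat y_i)\le24\Lambda+48\Gamma\big(L+7k\sqrt\Lambda\big). \tag{9}$$

*Proof.* Let $Z_i$ be the average of $w_i$ over $\mathcal B$ under the uniform distribution, so that $Z_0=1$. We bound $\mathbb E\ln Z_m$ from above and from below.

Let $\varepsilon_i\ge0$ be the largest amount by which $q_i$ violates Eq. (6) for $P=P_i$. It is at most the largest error in estimating the means of the $k^2$ functions

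$$\theta\mapsto d_\theta(y,r)-2d_\theta(y,z_i(d_\theta)),\qquad y,r\in\mathcal Y.$$

Each takes values in $[-2,1]$, so it has variance at most $9/4$ and its estimate has bias at most $3/(6i^2)$. Bounding the largest deviation by the root of the sum of squared deviations gives

$$\mathbb E\,\varepsilon_i\le\sqrt{k^2\cdot\frac{9/4}{9k^2i^4}}+\frac1{2i^2}=\frac1{i^2}.$$

Put $A=e^{1/6}-1$ and $B=1-e^{-1/2}$, and note that $A<0.182$ and $B>2A$. By convexity, $e^{a/6}\le1+Aa$ and $e^{-a/2}\le1-Ba$ for $a\in[0,1]$. Eqs. (5) and (7) now yield

$$\frac{Z_i}{Z_{i-1}}\le\mathbb E_{\theta\sim P_i}\Big[\big(1+A\,d_\theta(y_i,q_i)\big)\big(1-B\,d_\theta(y_i,z_i(d_\theta))\big)\Big]\le1+A\varepsilon_i .$$

Therefore

$$\mathbb E\ln Z_m\le A\pi^2/6<0.3 . \tag{10}$$

For the lower bound, fix $s\in(0,1)$ and let $t=1-s$. The point $\theta^*=(\gamma/\Gamma,0)$ lies in $\mathcal B$. Consider all points $\theta=s\theta^*+t\theta'$, where $\theta'=(e,\tau)\in\mathcal B$ and $\tau\ge1/2$. They occupy a $t^p/2$ fraction of $\mathcal B$. Each of them satisfies

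$$d_\theta=\frac s{2\Gamma}\gamma+t\,d_{\theta'},\qquad \frac\delta4\le d_{\theta'}\le\delta . \tag{11}$$

Since $\gamma\le\sqrt{\Gamma\gamma}$ and $\delta\le\sqrt\gamma$, we have $d_\theta\le c\sqrt\gamma$, where

$$c=\frac s{2\sqrt\Gamma}+t\le1 .$$

Let $\{\chi^v\}$ realize $d_{\theta'}$. Then the vectors $\psi^v=\big(\sqrt{s/(2\Gamma)}\,\phi^v,\ \sqrt t\,\chi^v\big)$ realize $d_\theta$. Let $V$ have the rows $c\sqrt{2\Gamma/s}\,\omega^j$ in the first block and zero rows in the second. Then $\psi^v\cdot Vx=c\,W^v\cdot x$ and $\frac12\|V\|^2\le c^2\Lambda/s$. The $j$th summand in Eq. (4) is at most $c\,\ell(x_j,y_j)$, so

$$F_m(d_\theta)\le c^2\Lambda/s+L .$$

Restricting the average $Z_m$ to these points and using Eq. (11), we obtain

$$\ln Z_m\ge\ln\frac{t^p}2+\sum_{i=1}^m\Big(\frac s{12\Gamma}\gamma(y_i,q_i)+\frac t{24}\delta(y_i,q_i)\Big)-\frac{c^2\Lambda}s-L .$$

Denote the left-hand sides of Eqs. (8) and (9) by $M$ and $C$. Take expectations and apply Eq. (10). Since $0.3+\ln2<1$,

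$$\frac s{12\Gamma}\,C+\frac t{24}\,M\le\frac{c^2\Lambda}s+p\ln\frac1t+L+1 . \tag{12}$$

It remains to choose $s$. For Eq. (8), take $s=\min\{1/2,\sqrt\Lambda/k\}$. Then $t\ge1/2$, and

$$\frac\Lambda s\le2\Lambda+k\sqrt\Lambda,\qquad p\ln\frac1t\le\frac{ps}t\le k^2s\le k\sqrt\Lambda .$$

Together with $c\le1$ and $1\le k\sqrt\Lambda$, these inequalities turn Eq. (12) into Eq. (8).

If $\Lambda\le4k^2$, then $2\Lambda\le4k\sqrt\Lambda$, and Eq. (9) follows from Eq. (8) because $C\le\Gamma M$. Otherwise take $t=k/\sqrt\Lambda<1/2$. Then $s>1/2$ and $c^2\le1/(2\Gamma)+2t^2$, so

$$\frac{c^2\Lambda}s\le\frac\Lambda\Gamma+4k^2\le\frac\Lambda\Gamma+2k\sqrt\Lambda,\qquad p\ln\frac1t+1\le\frac pt+1\le k\sqrt\Lambda .$$

Eq. (12) gives $C\le24\Lambda+24\Gamma(L+3k\sqrt\Lambda)$, which implies Eq. (9). $\square$

For trees, the bound can be expressed through the guarantee of Hieron alone. Suppose that $L=0$ and that a non-root label $v$ occurs with instance $x$. Comparing $v$ with its parent gives $\omega^v\cdot x\ge1$, and hence $\|\omega^v\|\ge1$. If all non-root labels occur, then $\Lambda\ge\Gamma(k-1)\ge\Gamma k/2$. This proves the following corollary.

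**Corollary 1.** *Suppose that a tree model of complexity $\Lambda$ has zero hinge loss on a sequence in which every non-root label occurs. Then the expected tree-induced error of Algorithm 1 is $O(\Lambda^{3/2})$, whatever the size and depth of the tree. If $\Lambda\ge\Gamma^2k^2$, it is $O(\Lambda)$.*

We now turn to the running time, using the following consequence of Lovász and Vempala (2006). Let a convex body in $\mathbb R^p$ be given by a membership oracle, together with concentric balls of radii $r_0<r_1$ inside and around it. Let $w$ be a log-concave function on the body, given by an evaluation oracle, with $|\ln w|\le H$. Then the density proportional to $w$ can be sampled within total variation distance $\xi$ using $\mathrm{poly}(p,r_1/r_0,H,\ln(1/\xi))$ oracle calls and arithmetic operations.

A symmetric function $e$ with zero diagonal is a Euclidean cost exactly when the matrix with entries $\frac12(e(u,0)+e(v,0)-e(u,v))$, for $u,v\ne0$, is positive semidefinite. This gives the membership oracle. At $e=\delta/2$ the matrix has smallest eigenvalue at least $1/4$. So $\mathcal B\subseteq[0,1]^p$ contains the concentric cube of half-width $1/(6k)$. Moreover $|\ln w_{i-1}|\le i$, and evaluating $w_{i-1}$ or $z_i$ requires one convex quadratic program. Thus round $i$ takes time polynomial in $k$, $i$ and the size of the instances. As is customary, we ignore rounding in the sampler. The degree of the polynomial is high, and we make no claim of practical speed.

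By Eq. (3) the instances enter only through inner products, so the algorithm can be used with kernels. In fact the volume argument applies whenever a kernel is to be chosen from a convex family. We state this for binary labels $y_i\in\{\pm1\}$.

**Theorem 2.** *Let $\mathcal B\subset\mathbb R^p$ be a convex body, and let $\theta\mapsto K_\theta$ be an affine map from $\mathcal B$ to positive semidefinite kernels with $K_\theta(x,x)\le1$. There is a parameter-free online algorithm with the following guarantee. For every $\theta^*\in\mathcal B$, every $\Lambda\ge1$ and every $f$ in the Hilbert space of $K_{\theta^*}$ with $\|f\|^2\le\Lambda$, its expected number of mistakes is at most*

$$3\Big(L+\frac\Lambda2+\sqrt{2p\Lambda}\Big),\qquad\text{where } L=\sum_i\max\{0,1-y_if(x_i)\}.$$

*Conversely, for every $p$ there is such a family on which, for every $\Lambda\ge1$, every algorithm can be forced to make $\Omega(\Lambda+\sqrt{p\Lambda})$ expected mistakes with $L=0$.*

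*Proof.* Let $Q_\theta(\alpha)=\sum_{j,l}\alpha_j\alpha_ly_jy_lK_\theta(x_j,x_l)$ and

$$F_i(\theta)=\max_{\alpha\in[0,1]^i}\Big(\sum_j\alpha_j-\tfrac12Q_\theta(\alpha)\Big).$$

On round $i$, draw $\theta$ with density proportional to $e^{-F_{i-1}(\theta)}$. Predict the sign of $\sum_{j<i}\alpha_jy_jK_\theta(x_j,x_i)$, where $\alpha$ attains $F_{i-1}(\theta)$.

Extending $\alpha$ by 0 shows that $F_i(\theta)\ge F_{i-1}(\theta)$. If $\theta$ errs, extending it by 1 shows that the increase is at least $1/2$. Let $Z_i$ be the average of $e^{-F_i}$ over $\mathcal B$. Since $1-e^{-1/2}>1/3$, we get $\ln Z_m\le-M/3$, where $M$ is the expected number of mistakes.

On the set $s\theta^*+(1-s)\mathcal B$ we have $Q_\theta\ge sQ_{\theta^*}$. By Cauchy–Schwarz,

$$\sum_j\alpha_j\le L+\sum_j\alpha_jy_jf(x_j)\le L+\sqrt{\Lambda\,Q_{\theta^*}(\alpha)} .$$

So $F_m\le L+\Lambda/(2s)$ on this set, which is a $(1-s)^p$ fraction of $\mathcal B$. Hence

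$$\frac M3\le L+\frac\Lambda{2s}+\frac{ps}{1-s}.$$

Taking $s=\sqrt\Lambda/(\sqrt\Lambda+\sqrt{2p})$ proves the upper bound.

For the converse, let $h$ be the largest integer with $h(h+1)/2\le p$. The instances are pairs $(a,j)$ of positive integers with $a\le h$. For a positive semidefinite $h\times h$ matrix $G$ with diagonal at most 1, let $K_G((a,j),(a',j'))$ equal $G_{aa'}$ if $j=j'$ and 0 otherwise. Unused parameters bring the dimension up to $p$.

Let $D=\lfloor\sqrt\Lambda\rfloor$ and let $\sigma$ be any $h\times D$ sign matrix, with rows $\sigma_a$. For $G=\sigma\sigma^\top/D$ the kernel has the feature map $(a,j)\mapsto\sigma_a\otimes\mathbf e_j/\sqrt D$, where $\mathbf e_j$ is a standard basis vector. The vector $\sqrt D\sum_{j\le D}\mathbf e_j\otimes\mathbf e_j$ has squared norm $D^2$ and takes the value $\sigma_{aj}$ at $(a,j)$. So $hD$ instances can be labeled arbitrarily. With $G=I$, so can $\lfloor\Lambda\rfloor$ instances. Random labels on the larger set prove the claim. $\square$

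The densities in this proof are log-concave. If $\mathcal B$ is presented as above and the kernels can be evaluated efficiently, approximate sampling therefore gives a polynomial-time algorithm with at most one more expected mistake.

## 4. Batch Learning and Generalization

Suppose now that $m$ training examples are drawn independently from a distribution $\mathcal D$. Choose $i$ uniformly from $\{1,\dots,m\}$ and run Algorithm 1 on the first $i-1$ examples. Let $f$ be the randomized classifier that treats its input as the instance of round $i$.

**Theorem 3.** *Consider any model, and let $\bar\ell=\mathbb E_{\mathcal D}\,\ell(x,y)$. For a fresh example $(x,y)\sim\mathcal D$,*

$$\Pr[f(x)\ne y]\le48\,\bar\ell+\frac{96\Lambda+144k\sqrt\Lambda}m,\qquad \mathbb E\,\gamma(y,f(x))\le48\,\Gamma\bar\ell+\frac{24\Lambda+336\,\Gamma k\sqrt\Lambda}m .$$

*Probabilities and expectations include the training set and the randomness of the algorithm.*

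*Proof.* The example $(x_i,y_i)$ is independent of the earlier rounds and has the same law as $(x,y)$. So the two left-hand sides equal $1/m$ times the expectations of the left-hand sides of Eqs. (8) and (9). Apply Thm. 1 to each training sequence and use $\mathbb EL=m\bar\ell$. $\square$

The classifier $f$ does not depend on the model. Its guarantee therefore holds for every hierarchy by which it might later be evaluated.

## 5. Lower Bounds

We first show that the mistake bounds of Thms. 1 and 3 are optimal for separable data, regardless of running time. The hard models have $\Gamma\le7$, so the bounds on the structured error are also optimal when $\Gamma$ is a constant.

**Theorem 4.** *There are constants $c_0,c_1>0$ such that the following holds for all $k\ge2$ and $\Lambda\ge c_0\ln k$. Every online algorithm makes at least $c_1(\Lambda+k\sqrt\Lambda)$ expected mistakes on some $\Lambda$-separable sequence. Every batch algorithm with $m$ examples has expected error at least $c_1\min\{1,(\Lambda+k\sqrt\Lambda)/m\}$ on some distribution with $\Lambda$-separable support.*

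*Proof.* We construct two sets of instances. In each, every instance has two candidate labels, and every choice among the candidates is $\Lambda$-separable.

The first set consists of $\lfloor\Lambda/2\rfloor$ orthonormal instances with candidates 0 and 1. Take $\phi^v=\mathbf e_v/\sqrt2$, so that $\gamma=\delta$. Let $\omega^v$ be $\sqrt2$ times the sum of the instances labeled $v$. The hinge loss is zero and the complexity is at most $\Lambda$.

For the second set, name the labels $(a,b)$, with $1\le a\le\lceil k/2\rceil$ and $b\in\{\pm1\}$, and drop the last label if $k$ is odd. Let $n=\lceil16\ln k\rceil$. There are vectors $z_a\in\{\pm1/\sqrt n\}^n$ with $|z_a\cdot z_{a'}|\le1/2$ for all $a\ne a'$, since a random pair violates this with probability at most $2e^{-n/8}\le2/k^2$.

Let $D=\lfloor\sqrt{\Lambda/28}\rfloor$. For $a\le k/2$ and $j\le D$, the instance $x_{a,j}=(z_a,\mathbf e_j)/\sqrt2$ has the candidates $(a,\pm1)$. Describe a labeling by vectors $\sigma_a\in\{\pm1\}^D$, so that $x_{a,j}$ has the label $(a,\sigma_{aj})$. Set

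$$\phi^{(a,b)}=\big(z_a,\ b\,\sigma_a/\sqrt D\big)\in\mathbb R^{n+D}.$$

Two labels with the same $a$ have cost 4, and all other pairs have cost in $[1,7]$. Let $\omega^j$ be $\sqrt{56}$ times the $j$th basis vector of $\mathbb R^{n+D}$ for $j\le n$, and $\sqrt{2D}$ times that vector for $j>n$. Then

$$W^{(a',b)}\cdot x_{a,j}=2\sqrt7\;z_{a'}\cdot z_a+b\,\sigma_{a'j}.$$

The correct label scores $2\sqrt7+1$, the other candidate scores $2\sqrt7-1$, and every remaining label scores at most $\sqrt7+1$. So the hinge loss is zero. The complexity is at most $7(56n+2D^2)$, which is at most $\Lambda$ when $c_0$ is large enough. This set has $\lfloor k/2\rfloor D$ instances.

The larger of the two sets has $S=\Omega(\Lambda+k\sqrt\Lambda)$ instances. Label it uniformly at random. An online algorithm that is shown each instance once makes at least $S/2$ expected mistakes.

For the batch claim, give probability $1/(2m)$ to each of $\min\{S-1,m\}$ instances and put the remaining probability on one more. Each light instance is missing from the training set with probability at least $1/2$, and is then misclassified with probability at least $1/2$. The expected error is thus at least $\min\{S-1,m\}/(8m)$. In both settings some fixed labeling is at least as bad as the average. $\square$

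The structure in the second construction is an ordinary taxonomy. Split each of the first $n$ coordinates into $D$ equal copies and each of the others into $n$, rescaling to preserve norms. Then $\gamma$ becomes a multiple of the Hamming distance between sign vectors, that is, of the number of categories that contain exactly one of the two labels.

Trees are special because there are only $k^{k-2}$ of them. Running one copy of Hieron per tree and combining the copies by weighted majority (Littlestone & Warmuth, 1994) gives $O(\Lambda+k\log k)$ mistakes. Thus a tree carries little information. We show that it nevertheless saves polynomially many mistakes for an efficient learner, assuming the following conjecture (Zhang & Xia, 2018; Luo & Zhang, 2020).

**Hypergraph planted clique conjecture.** *Fix $\epsilon\in(0,1/2)$. Consider a uniformly random 3-uniform hypergraph on $N$ vertices, and the same hypergraph after adding all triples inside a random set of $\lfloor N^{1/2-\epsilon}\rfloor$ vertices. No randomized polynomial-time test distinguishes the two with error probability tending to zero.*

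Planted cliques were used for online lower bounds by Awasthi et al. (2015). Our hard sequences resemble the relations with few row types studied by Goldman and Warmuth (1995).

**Theorem 5.** *Assume the conjecture and fix $\eta>0$. No polynomial-time online algorithm makes $O(k^{5/4-\eta})$ expected mistakes on all sequences that are separated by a tree model of depth two and complexity at most $260k$. In particular, none achieves $O(\Lambda+k\Lambda^{1/4-\eta})$ for all tree models.*

*Proof.* Suppose that such an algorithm exists. We may assume that $\eta=3\epsilon$ with $\epsilon<1/16$.

*From hypergraphs to matrices.* Let $\rho=\lfloor N^{1/2-\epsilon}\rfloor/N$, $n=\lfloor N/\ln^4N\rfloor$ and $J=\lceil\ln^3N\rceil$. Then $\rho=n^{-1/2-\epsilon+o(1)}$. Take $3J$ disjoint blocks of $n$ vertices. They contain $o(N)$ vertices in all. So the indicators of membership in the clique for these vertices are within $o(1)$ total variation distance of independent Bernoulli$(\rho)$ variables (Diaconis & Freedman, 1980), and we may treat them as independent.

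Each of $J$ disjoint triples of blocks gives a sign matrix $X$ with rows indexed by $[n]^2$ and columns by $[n]$. These matrices are independent. A *random box* is a product $(A_1\times A_2)\times A_3$, where each $A_l$ contains each element of $[n]$ independently with probability $\rho$. Write $X\vee B$ for $X$ with all entries in $B$ set to $+1$. Without a clique, $X$ is a uniform sign matrix $X^0$. With a clique, $X=X^0\vee B$ for a random box $B$.

We build a test on one matrix that accepts with probability $n^{-\Omega(1)}$ in the first case and $\Omega(1/\ln^2n)$ in the second. Accepting when any of the $J$ tests accepts then refutes the conjecture.

*A separable sequence.* Let $w$ be the smallest perfect square that is at least $n^{3\epsilon}/\rho$, and put $\mu=\rho w$. Split the columns into $g=\lfloor n/w\rfloor$ groups of size $w$ and discard the rest. A *cell* is a row together with a group. Number the cells $1,\dots,m$, where

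$$m=n^2g=n^{5/2-4\epsilon+o(1)},$$

and write $X_i\in\{\pm1\}^w$ for the entries of a matrix $X$ in cell $i$.

Let $r=\lceil4\rho^{-2}\ln n\rceil=n^{1+2\epsilon+o(1)}$. Draw independent random boxes $B_1,\dots,B_r$, and put $X^j=X^0\vee B_1\vee\dots\vee B_j$.

The labels are a root, two vertices $[c,\pm1]$ for each box $c$, and two leaves $(a,\pm1)$ for each row $a$. Thus $k=2n^2+2r+1$. If cell $i$ lies in row $a$, define $\xi_i(z)=(\mathbf e_a,z/\sqrt w)/2$, where $z\in\{\pm1\}^w$ is placed on the columns of the cell and padded with zeros. For independent uniform signs $b_i$, example $i$ has the instance $\xi_i(b_iX^r_i)$ and the label $(a,b_i)$.

A row is missed by all boxes with probability $(1-\rho^2)^r\le n^{-4}$. By this and a Chernoff bound, the following two events hold with probability $1-o(1)$:

- Every row $a$ belongs to the row set of some box $c(a)$.
- The set $C_c$ of retained columns of every box $c$ meets every group in between $\mu/2$ and $3\mu/2$ columns.

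In that case attach each $[c,b]$ to the root and each $(a,b)$ to $[c(a),b]$. Set

$$\omega^{(a,b)}=(8\mathbf e_a,\ 0),\qquad \omega^{[c,b]}=\Big(0,\ \frac{4b\sqrt w}\mu\,\mathbf 1_{C_c}\Big).$$

On instance $i$, every $\omega^{[c,b]}$ scores at most 3 in absolute value. The score of $\omega^{[c(a),b]}$ is $bb_i$ times a number in $[1,3]$. Hence the correct label scores at least 5 and every other label at most 3. Since $\Gamma\le4$, the hinge loss is zero. For large $n$ the complexity is at most

$$4\big(128n^2+48rn/\mu\big)\le260k .$$

The algorithm therefore makes $O(n^{5/2-6\epsilon})+o(m)=o(m)$ expected mistakes on this random sequence.

Fix the coins of the algorithm in advance. Let $h_i(z)$ be $b$ if, after the first $i-1$ examples, it would predict $(a,b)$ on $\xi_i(z)$, and 0 if it would predict any other label. Put

$$f_i(z)=\tfrac12\big(h_i(z)-h_i(-z)\big).$$

The average of $b_ih_i(b_iX^r_i)$ over $b_i$ is $f_i(X^r_i)$, and $b_ih_i(b_iX^r_i)$ equals 1 when the prediction is correct. So $\mathbb E\sum_if_i(X^r_i)\ge m/2$ for large $n$. On the other hand, $f_i$ is odd, and $X^0_i$ is uniform and independent of $f_i$ and the boxes. So $\mathbb Ef_i(X^0_i)=0$.

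*The test.* Given $X$, choose $j$ uniformly from $[r]$. Draw the boxes $B_c$ for $c\ne j$ and a fresh uniform matrix $\tilde X$. Train the algorithm as above, with $X\vee\bigcup_{c\ne j}B_c$ in place of $X^r$. Let $B_{<j}=\bigcup_{c<j}B_c$. By querying copies of the algorithm, compute

$$T=\sum_{i=1}^m\Big(f_i\big((X\vee B_{<j})_i\big)-f_i\big((\tilde X\vee B_{<j})_i\big)\Big).$$

Accept if $T\ge T_0$, where $T_0=m/(4r)$.

Suppose first that $X=X^0$. Condition on $j$, the boxes, the signs and the coins, and reveal the cells of $X^0$ and $\tilde X$ in order. The function $f_i$ depends only on earlier cells. So the summands of $T$ are martingale differences bounded by 2. By Chebyshev's inequality,

$$\Pr[T\ge T_0]\le4m/T_0^2=n^{-1/2+8\epsilon+o(1)} .$$

Now suppose that $X=X^0\vee B$, and name the hidden box $B_j$. The training matrix is then $X^r$. Given $j$, the $i$th summand has expectation $\mathbb Ef_i(X^j_i)-\mathbb Ef_i(X^{j-1}_i)$, because $\tilde X_i$ and $X^0_i$ are both uniform and independent of $f_i$ and the boxes. Averaging over $j$ telescopes and gives

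$$\mathbb ET\ge\frac m{2r}=2T_0 .$$

The summands in rows outside $B_j$ are still martingale differences. The others total at most $2g|A_1||A_2|$ in absolute value, where $A_1\times A_2$ is the row set of $B_j$. Since $\mathbb E|A_l|^2\le2\rho^2n^2$ and $\rho^4m\to\infty$,

$$\mathbb ET^2\le8m+32\rho^4m^2=O(T_0^2\ln^2n).$$

Finally, $\mathbb ET\le T_0+\sqrt{\mathbb ET^2\,\Pr[T\ge T_0]}$ by Cauchy–Schwarz. Hence $\Pr[T\ge T_0]\ge T_0^2/\mathbb ET^2=\Omega(1/\ln^2n)$, as required. $\square$

For general label structures, Thms. 1 and 4 fix the price of ignorance at $\Theta(\sqrt\Lambda)$ mistakes per label, with or without a limit on running time. For trees and polynomial-time learners, Thms. 1 and 5 place the exponent of $\Lambda$ in this price between $1/4$ and $1/2$, the lower end being conditional. We have not determined its exact value.
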